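\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{thm}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{prop}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{assumptions}[equation]{Assumptions}
\theoremstyle{remark}
\newtheorem{examples}[equation]{Examples}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hm}{\widehat\mu}
\newcommand{\knlog}{\frac{1}{kn}\log\P}

\begin{document}

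\title[A cold gas of hard spheres]{Optimal transport and the large
deviations of a cold gas of hard spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ elastic hard spheres of diameter $\eps$ on the torus of
dimension $d\ge2$, in equilibrium at temperature $1/k$. We study the
large deviations, at speed $kn$, of the evolution of their empirical
distribution of positions and velocities, in the Boltzmann-Grad limit
followed by $k\to\infty$ and in some joint limits. The rate function is
the least energy with which an evolution satisfies the balance of mass
and momentum up to a nonnegative stress. The lower bound holds on every
open set, with no smallness or regularity assumption. The matching upper
bound holds after conditioning on an event whose probability tends to
one, and without conditioning when $n\eps\to0$. With no conditioning in
any of these limits, we obtain the exact rate of every conservative
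evolution, and a large deviation principle for the initial and final
densities with the quadratic transport cost as rate function.
\end{abstract}

\maketitle

\section{Introduction}

This paper computes a large deviation rate function for a deterministic
gas of colliding particles, arbitrarily far from its typical behaviour.

\subsection{From an ideal gas to a real one}
In \cite{Leo07}, L\'eonard moves $n$ independent particles from points
$z_i$ to $z_i+Y_i/\sqrt k$, where the $Y_i$ are standard normal vectors.
When $n$ and then $k$ tend to infinity, the final empirical measure
obeys a large deviation principle (LDP) with speed $kn$, whose rate
function is the quadratic transport cost from the initial distribution.

This system is an ideal gas at temperature $1/k$, observed during one
unit of time. We give the particles a diameter $\eps$ and let them
collide elastically. The dynamics remains deterministic, but
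independence is lost.

\subsection{Which rate function?}
Let $f_t(dx\,dv)$ denote a distribution of positions and velocities at
time $t$. An ideal gas can only follow solutions of
$\partial_tf+v\cdot\nabla_xf=0$. Collisions enlarge this class to all
the solutions of
\begin{equation}\label{eq-laws}
\begin{gathered}
 \partial_t\int_v f+\operatorname{div}\int_v vf=0,\qquad
 \partial_t\int_v vf+\operatorname{div}\Big(\int_v v\otimes v\,f+R\Big)=0,\\
 \frac12\int_{x,v}|v|^2f_t+\frac12\int_x\tr R_t=E,
\end{gathered}
\end{equation}
where $R$ is a measure with values in the nonnegative symmetric matrices
and $E$ is a constant. The stress $R$ is carried by a vanishing fraction
of very fast particles. The rate function $I(f)$ is the least possible
$E$. It involves neither the collision kernel, nor the entropy, nor the
local balance of energy. Its infimum under prescribed initial and final
densities is the transport cost.

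\subsection{A construction of trajectories}
The difficulty lies in the lower bound. Since $n$ tends to infinity
first, we need a set of initial data of Lebesgue measure at least
$e^{-Cn}$ whose trajectories stay close to $f$. One trajectory with its
neighbours is not enough. Prescribing the partners in about $n$
collisions costs a factor $e^{-cn\log n}$, so that nearly all the ways
of choosing partners have to be used.

We approximate $f$ by a finite diagram of colliding point particles. In
each of its collisions one particle is a \emph{courier}, which uses the
scattering angle of this collision to aim at its next partner. The
equations which express that the collisions take place are then
triangular. They can be solved, with uniform bounds, on every covering
of the diagram, and the number of coverings makes up for the factor
$e^{-cn\log n}$. Unwanted collisions are removed by a packing argument
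and the Lov\'asz local lemma.

\subsection{Some comments on the scope of the results}
Three restrictions should be kept in mind.

The initial positions are random here, while they are deterministic in
\cite{Leo07}.

The temperature tends to zero. Theorem \ref{thm-volume} gives an
exponential lower bound at any fixed temperature, but does not identify
the rate function at speed $n$.

Chains of touching spheres transmit momentum without carrying energy. We
do not know how improbable they are, and we do not prove the
unconditioned upper bound for all closed sets when $n\eps^{d-1}$ is
fixed. The chains are excluded either by conditioning on a typical event
or by assuming $n\eps\to0$. The lower bound, the rate of the
conservative evolutions and the results on optimal transport need
neither.

\subsection{Literature}
The link between small noise and optimal transport is due to Mikami
\cite{Mik04} and L\'eonard \cite{Leo07,Leo12}. Related questions for
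interacting particles with a stochastic dynamics are studied in
\cite{GNP,BCGJ}.

For hard spheres, the law of large numbers was proved by Lanford
\cite{Lan75} for short times, and by Deng, Hani and Ma \cite{DHM1,DHM2}
on the lifespan of a regular solution of the Boltzmann equation. Gaussian
fluctuations on this lifespan are treated in \cite{OAI}. The closest
work to ours is that of Bodineau, Gallagher, Saint-Raymond and Simonella
\cite{BGSS}. They obtain large deviation bounds at fixed temperature and
identify the functional of Rezakhanlou \cite{Rez98} and Bouchet
\cite{Bou20}. Their result is finer than ours where it applies, but it
is limited to short times, and its lower bound to a restricted class of
regular paths. We know of no published lower bound for this dynamics
which is valid on all open sets. We use no cluster expansion.

Several ingredients come from elsewhere. Relations (\ref{eq-laws}) are
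those found by Lions and Masmoudi \cite{LM01} for renormalized solutions
of the Boltzmann equation. They are akin to the subsolutions of
\cite{DS10} and to the divergence-free tensors which Serre \cite{Ser21}
attaches to hard spheres. Dostoglou and Xue \cite{DX} gave examples of
macroscopic non-uniqueness and of spontaneous motion in limits of
Hamiltonian systems. The effect of a few fast particles on kinetic large
deviations appears in \cite{Hey23}. Collisions of point particles with a
given itinerary are studied in \cite{FKM}. Our diagrams are lattice
gases \cite{HPP} without spurious invariants \cite{BC99}. The use of
\cite{AKS} in a packing problem follows \cite{KLV}.

\subsection{Notations and conventions}
Throughout, $d\ge2$ and $\T=\R^d/\Z^d$. We denote by $\PP$ the set of
probability measures $f=dt\,f_t(dx\,dv)$ on $[0,1]\times\T\times\R^d$
whose time marginal is Lebesgue measure. Sets of measures carry the
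narrow topology. Test functions are smooth and compactly supported in
$(0,1)\times\T$. A rate function is good if its level sets are compact.
The letters $C$ and $c_0$ stand for positive constants which may change
from line to line. The choice of the time interval $[0,1]$ is no
restriction, since a change of time unit only rescales $k$.

\subsection{Organization of the paper}
The results are stated in Section \ref{sec-results}. Section
\ref{sec-rate} contains the estimates behind the upper bounds. Diagrams
are built in Section \ref{sec-diagrams} and their coverings are studied
in Section \ref{sec-lifts}. The main results are proved in Section
\ref{sec-main} and applied to optimal transport in Section \ref{sec-OT}.
Section \ref{sec-packing} proves a packing lemma and can be read
separately.

\section{Statement of the results}\label{sec-results}

\subsection{The gas}
The phase space is the set of $(x_i,v_i)_{i\le n}\in(\T\times\R^d)^n$
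with $\mathrm{dist}(x_i,x_j)>\eps$ for $i\ne j$. The spheres move freely
until $x_i-x_j=\eps\omega$ for some pair and some unit vector $\omega$.
Their velocities $v=v_i$ and $w=v_j$ then become
\begin{equation}\label{eq-scatter}
 v'=v-((v-w)\cdot\omega)\,\omega,\qquad w'=w+((v-w)\cdot\omega)\,\omega .
\end{equation}
For almost every initial datum this defines a trajectory with finitely
many collisions in $[0,1]$, see \cite[Chapter 4]{CIP}. To such a
trajectory we attach
\[
 F=\frac1n\sum_{i}dt\,\delta_{(x_i(t),v_i(t))}\in\PP,\quad
 H=\frac1{2n}\sum_i|v_i|^2,\quad
 \Gamma=\frac1n\sum_{\rm collisions}|v'-v| .
\]
The quantity $\eps\Gamma$ measures the collisional part of the pressure.

Under the Gibbs law $\P$, the initial positions are uniform among the
non-overlapping configurations. The initial velocities are independent
of them and of each other, and normal with mean zero and covariance
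$\Id/k$, where $k\ge1$. We write
\[
 \alpha=n\eps^{d-1}.
\]

\begin{assumptions}\label{ass}
Limits are taken in one of the following two ways.
\begin{itemize}
\item[(I)] \emph{Iterated limit.} First $n\to\infty$ with
$\alpha\to\alpha_k\in(0,\infty)$. Then $k\to\infty$ with
$\alpha_k+|\log\alpha_k|=o(k)$. Here $\liminf$ means
$\liminf_k\liminf_n$, and similarly for $\limsup$.
\item[(J)] \emph{Joint limit.} Both $k$ and $\eps$ depend on $n$, and
$n\to\infty$ with $\alpha=o(\log n)$ and $\alpha+|\log\alpha|=o(k)$.
\end{itemize}
\end{assumptions}

The main case is (I) with $\alpha_k$ an arbitrary constant. The choice
$\alpha_k=\sqrt k$, for which a typical sphere has a number of
collisions of order one, is also allowed. We say that $F$ obeys the
$(k,n)$-LDP with rate function $I$ if
\[
 \liminf\knlog(F\in U)\ge-\inf_UI,\qquad
 \limsup\knlog(F\in B)\le-\inf_BI
\]
for all open $U$ and closed $B$. In case (I) this is the doubly indexed
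LDP of \cite{Leo07}.

\subsection{The least energy is a rate function}

\begin{definition}
For $E\ge0$, let $\A_E$ be the set of $f\in\PP$ for which there is a
measure $R$ on $[0,1]\times\T$, with values in the nonnegative symmetric
matrices, such that the time marginal of $|v|^2f+\tr R$ is $2E\,dt$ and
\begin{align}
 &\int(\partial_t\psi+v\cdot\nabla\psi)\,df=0,\label{eq-mass}\\
 &\int(v\cdot\partial_t\varphi+v\otimes v:\nabla\varphi)\,df
   +\int\nabla\varphi:dR=0\label{eq-mom}
\end{align}
for all scalar test functions $\psi$ and vector test functions
$\varphi$. Set
\[
 I(f)=\inf\{E;\ f\in\A_E\}\in[0,\infty].
\]
We call $f$ \emph{conservative} if these conditions hold with $R=0$ for
some $E$. In that case $I(f)=\frac12\int|v|^2df$.
\end{definition}

\begin{thm}\label{thm-main}
The function $I$ is a good rate function on $\PP$. Under Assumptions
\ref{ass}, the following statements hold.
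\begin{itemize}
\item[(a)] For every open $U\subset\PP$,
$\liminf\knlog(F\in U)\ge-\inf_UI$.
\item[(b)] The probability of the event
$\Omega=\{\eps\Gamma\le\sqrt\eps\}$ tends to one. Under
$\P(\,\cdot\mid\Omega)$, $F$ obeys the $(k,n)$-LDP with rate function
$I$.
\item[(c)] If in addition $\limsup n\eps=0$, then $F$ obeys the
$(k,n)$-LDP with rate function $I$ under $\P$ itself.
\item[(d)] If $f$ is conservative then, as $U$ runs over its
neighbourhoods,
\[
 \inf_U\liminf\knlog(F\in U)=\inf_U\limsup\knlog(F\in U)=-I(f).
\]
\end{itemize}
\end{thm}

Statement (c) covers the iterated limit when $d=2$ and $\alpha_k\to0$
with $|\log\alpha_k|=o(k)$. In every dimension it covers the joint
limits with $n\eps\to0$ and $\log(1/\eps)=o(k)$. In these regimes a
typical sphere never collides, and yet the rate function is not that of
the ideal gas.

The lower bounds come from the next theorem, in which there is no
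temperature.

\begin{thm}\label{thm-volume}
Let $f\in\PP$, let $E>I(f)$ and let $U$ be a neighbourhood of $f$. There
is a constant $C$ with the following property. For all $n\ge C$ and
$\eps>0$ such that $\alpha\le(\log n)/C$, the set of initial data whose
trajectory satisfies
\[
 F\in U,\qquad H\le E,\qquad\Gamma\le C
\]
has Lebesgue measure at least $\exp\big(-Cn(\alpha+|\log\alpha|)\big)$.
\end{thm}

\begin{examples}
(1) Let $(\varrho,u,\theta)$ be a weak solution of the mass and momentum
equations of a monatomic gas, with pressure $\varrho\theta$, unit mass
and constant total energy $E$. Its local Maxwellian is conservative. Its
rate is $E$, whether or not it satisfies an entropy inequality or the
local balance of energy.

(2) Let $f$ be a time-independent local Maxwellian at rest, whose
pressure $p(x_1)$ is continuous and depends on the first coordinate
only. Then
\[
 I(f)=\frac12\Big(\max p+(d-1)\int_0^1p\Big).
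\]
Indeed, by (\ref{eq-mom}) the average of $p+R_{11}$ over
$x_2,\dots,x_d$ does not depend on $x_1$, so that the best choice is
$R=(\max p-p)\,e_1\otimes e_1$. Holding a pressure gradient at rest
costs $\frac12(\max p-\int p)$ more than the visible energy.
\end{examples}

\subsection{Optimal transport}
Let $\hm_t=\frac1n\sum_i\delta_{x_i(t)}$. For probability measures
$\mu,\nu$ on $\T$, the transport cost associated with
$\mathrm{dist}^2/2$ is
\[
 \OT(\mu,\nu)=\min\big\{\tfrac12\E|V|^2;\ X\sim\mu,\ X+V\sim\nu\big\},
\]
where $(X,V)$ is a random element of $\T\times\R^d$. Let
$\mathcal D(\mu,\nu)\subset\PP$ be the set of the evolutions
$f_t=\mathrm{Law}(X+tV,V)$ with $(X,V)$ optimal.

\begin{thm}\label{thm-OT}
Under Assumptions \ref{ass}, and without conditioning on $\Omega$:
\begin{itemize}
\item[(a)] the pair $(\hm_0,\hm_1)$ obeys the $(k,n)$-LDP with rate
function $\OT$;
\item[(b)] for every open $U\supset\mathcal D(\mu,\nu)$ and every small
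enough open neighbourhood $O$ of $(\mu,\nu)$, the probability
$\P(F\in U\mid(\hm_0,\hm_1)\in O)$ tends to one.
\end{itemize}
\end{thm}

\subsection{The proofs}
Theorems \ref{thm-volume} and \ref{thm-main} are proved in Section
\ref{sec-main}, and Theorem \ref{thm-OT} in Section \ref{sec-OT}. A dual
description of $I$ is given in Proposition \ref{prop-dual}.

\section{The rate function and the collisional pressure}\label{sec-rate}

\begin{lemma}\label{lem-compact}
(a) The sets $\A_E$ increase with $E$, they are compact, and
$\{I\le E\}=\A_E$.

(b) Let $B$ be closed and $E<\inf_BI$. There is $\eta>0$ such that,
whatever $n$ and $\eps$, no trajectory satisfies $F\in B$, $H\le E$ and
$\eps\Gamma\le\eta$.
\end{lemma}

\begin{proof}
Adding a constant multiple of $\Id\,dt\,dx$ to $R$ shows that $\A_E$
increases.

Consider a sequence $(f_j,R_j)$ with energies $E_j\to E$, which
satisfies (\ref{eq-mass}), and satisfies (\ref{eq-mom}) up to an error
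tending to zero for each $\varphi$. The second moments are bounded.
Along a subsequence, $f_j\to f$ together with the first moments in $v$,
and $\int_v v\otimes v\,f_j+R_j$ converges to some $S$. For any vector
$\xi$ and continuous $\chi(t,x)\ge0$, the functional
$\int\chi\,(\xi\cdot v)^2df$ is lower semicontinuous. Hence
$R=S-\int_v v\otimes v\,f$ is nonnegative and $f\in\A_E$. This proves
(a).

For a trajectory, differentiate $\frac1n\sum\psi(t,x_i)$ and
$\frac1n\sum v_i\cdot\varphi(t,x_i)$ in time. A collision changes the
second sum by at most $\frac\eps n|v'-v|\,\|\nabla\varphi\|_\infty$. So
$F$ satisfies (\ref{eq-mass}), and satisfies (\ref{eq-mom}) with $R=0$
up to an error $\eps\Gamma\|\nabla\varphi\|_\infty$. If (b) failed, the
previous paragraph would produce a point of $B\cap\A_E$.
\end{proof}

The next estimate is of the type proved by Serre with compensated
integrability \cite{Ser21,Ser22}. We include a direct proof.

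\begin{lemma}\label{lem-serre}
There are $c_0$ and $C$, depending only on $d$, such that
$\Gamma\le Cn(H+\sqrt H)$ whenever $n\eps\le c_0$.
\end{lemma}

\begin{proof}
Let $W$ be an even function on $\T$, smooth away from $0$ and equal to
$|x|$ near $0$. Seen on $\R^d$, the function $W+C|x|^2$ is convex for
some $C$. Put
\[
 A(t)=\sum_{i\ne j}v_i\cdot\nabla W(x_i-x_j).
\]
We have $|A|\le Cn^2\sqrt H$. Between collisions,
$A'\ge-C\sum_{i<j}|v_i-v_j|^2\ge-Cn^2H$. At a collision with
$x_i-x_j=\eps\omega$, the jump of $A$ is
\[
 |v'-v|\Big(2+\sum_{l\ne i,j}\omega\cdot
 \big(\nabla W(x_i-x_l)-\nabla W(x_j-x_l)\big)\Big)
 \ge|v'-v|\,(2-Cn\eps).
\]
Choose $c_0\le1/C$ and add up the variations of $A$ over $[0,1]$.
\end{proof}

The following counterpart of the Kantorovich duality is not needed in
the sequel. For a vector test function $\varphi$, let
$\Lambda_\varphi(t)$ be the maximum of
$\xi\otimes\xi:\nabla\varphi(t,x)$ over $x\in\T$ and $|\xi|=1$.

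\begin{prop}\label{prop-dual}
Let $f\in\PP$ satisfy (\ref{eq-mass}), with
$e(t)=\frac12\int|v|^2df_t$ bounded. Then $I(f)$ is the infimum of the
$E\ge\|e\|_\infty$ such that, for all $\varphi$,
\[
 \int\big(\Lambda_\varphi|v|^2-v\cdot\partial_t\varphi
 -v\otimes v:\nabla\varphi\big)\,df\le2E\int_0^1\Lambda_\varphi\,dt .
\]
\end{prop}

\begin{proof}
The nonnegative $R$ whose trace has time marginal $2(E-e)\,dt$ form a
compact convex set. The maximum of $\int\nabla\varphi:dR$ on this set is
$\int2(E-e)\Lambda_\varphi\,dt$. By the Hahn-Banach theorem, the set
contains a solution of (\ref{eq-mom}) if and only if the stated
inequalities hold.
\end{proof}

\section{Collision diagrams}\label{sec-diagrams}

\subsection{Definitions}
A \emph{schedule} with $M$ rounds is a finite set of particles, divided
into \emph{couriers} and \emph{targets}, together with a list of
collisions subject to two rules.
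\begin{itemize}
\item In each round, every courier collides with exactly one target, and
distinct couriers have distinct targets. There are no other collisions.
\item No target collides in two consecutive rounds.
\end{itemize}
A particle with $j$ collisions has $j+1$ \emph{flights}. A target with
no collision is \emph{idle}. The \emph{graph} of the schedule has the
collisions as vertices and the flights between two collisions as edges.
Its degrees are at most $4$.

A \emph{state} consists of initial data $X=(x_i,v_i)_i$ and, for each
collision $c$, a time $t_c\in(0,1)$ and a unit vector $\omega_c$. The
times increase with the round. A state defines a \emph{formal motion}:
the particles move freely, except that at time $t_c$ the rule
(\ref{eq-scatter}) with $\omega=\omega_c$ is applied to the two
particles of $c$, wherever they are. In this rule $v$ always refers to
the courier and $w$ to the target. The \emph{gap} $G_c$ is the position
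of the courier minus that of the target at time $t_c$. When it is small
we regard it as a vector of $\R^d$. The quantities $F$ and $H$ are
defined for formal motions as they are for trajectories.

\begin{definition}
A \emph{diagram} is a schedule with a state such that all the gaps
vanish and:
\begin{itemize}
\item[(D1)] $(v-w)\cdot\omega_c<0$ at each collision $c$;
\item[(D2)] $(v'-w')\cdot(v'-\bar w)\ne0$ at each collision before the
last round, where $\bar w$ is the incoming velocity of the courier's
next target;
\item[(D3)] the duration of any flight of a courier, multiplied by the
diameter of the set of all velocities, is less than $1/4$.
\end{itemize}
\end{definition}

In a diagram, particles may meet without colliding, and may even share a
whole flight. The aim of this section is the following result.

\begin{prop}\label{prop-diagram}
Let $E>I(f)$ and let $U$ be an open neighbourhood of $f$. There is a
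diagram with $F\in U$ and $H<E$.
\end{prop}

\subsection{Finitely many velocities}
A \emph{velocity cube} is a set $\V=h\Z^d\cap[-V,V]^d$, where $1/h$ and
$V\ge2$ are integers. The \emph{invariants} are the linear combinations
of $1$, of the coordinates of $v$ and of $|v|^2$. Write
$D_v=\partial_t+v\cdot\nabla_x$.

\begin{lemma}\label{lem-smooth}
Under the assumptions of Proposition \ref{prop-diagram}, there are a
velocity cube $\V$ and smooth positive functions $g_v(t,x)$, $v\in\V$,
defined for $t$ in a neighbourhood of $[0,1]$, such that
\begin{equation}\label{eq-inv}
 \sum_{v\in\V}\psi(v)D_vg_v=0\qquad\text{for every invariant }\psi,
\end{equation}
and such that $g=\sum_vg_v\,dt\,dx\,\delta_v$ belongs to $U$ and
satisfies $\frac12\int|v|^2dg<E$.
\end{lemma}

\begin{proof}
Start from a solution $(f,R)$ of (\ref{eq-laws}) with energy less than
$E$. We modify it four times. Each modification changes $f$ and the
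energy as little as we wish.

\emph{Smoothing.} For $\lambda<1$ close to $1$, replace $f_t$ by the
image of $f_{1/2+\lambda(t-1/2)}$ under $v\mapsto\lambda v$, and $R_t$
by $\lambda^2R_{1/2+\lambda(t-1/2)}$. This is a solution on a
neighbourhood of $[0,1]$. Convolve it with a smooth kernel in $(t,x)$.
Now $R$ is smooth and $f=dt\,dx\,f(t,x,dv)$. Moreover
$\int\psi(v)f(t,x,dv)$ is smooth for every measurable $\psi$ of at most
quadratic growth, and the measures $f(t,x,\cdot)$ are dominated by one
measure with finite second moment.

\emph{Removing $R$.} For small $\theta>0$, replace $f(t,x,\cdot)$ by
$(1-\theta)f(t,x,\cdot)+\theta\gamma(t,x,\cdot)$, where $\gamma$ is the
centred normal law with covariance
$\theta^{-1}(1-\theta)(R+\theta\,\Id)$. Then (\ref{eq-laws}) holds with
$R=0$, and the properties of the previous step persist.

\emph{Discretizing.} Replace $v$ by a nearest point of a fine and large
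cube. The moments of order at most two change by smooth and uniformly
small functions of $(t,x)$. Let $\mathcal W=\{-2,\dots,2\}^d$. The
polynomials $1$, $v_i$, $v_iv_j$ $(i\le j)$ and $|v|^2v_i$ are linearly
independent on $\mathcal W$. Their integrals can therefore be prescribed
by a signed measure on $\mathcal W$ which depends linearly on them. Add
such a measure to restore the moments of order at most two. Then add a
small measure on $\mathcal W$, independent of $(t,x)$, to restore
positivity.

\emph{Restoring the local balance of energy.} The total energy is
constant. Solving a Poisson equation, we find a smooth vector field $q$
such that
\[
 \partial_t\int_v|v|^2f+\operatorname{div}\Big(\int_v|v|^2v\,f+q\Big)=0 .
\]
Take a signed measure on $\mathcal W$, linear in $q$, whose moments of
order at most two vanish and whose integral of $|v|^2v$ is $q$. Dilate
it by a large integer $\lambda$, multiply it by $\lambda^{-3}$ and add
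it to $f$. Restore positivity by adding a constant measure of mass
$O(\lambda^{-3})$ on $\lambda\mathcal W$. The mass and the energy change
by $O(1/\lambda)$, and (\ref{eq-inv}) now holds.

Finally enlarge the cube, add a small constant at each of its points and
normalize the mass.
\end{proof}

Let $\CC$ be the set of $(v,w,v',w')\in\V^4$ such that
\[
 v+w=v'+w',\qquad|v|^2+|w|^2=|v'|^2+|w'|^2,\qquad v'\ne v .
\]
Each of them satisfies (\ref{eq-scatter}) and (D1) with
$\omega=(v'-v)/|v'-v|$. The elements $(v,w,w,v)$ with $v\ne w$ are
called \emph{swaps}. For $q\in\R^\CC$ set
\[
 \mathcal Lq=\sum_{\CC}q(v,w,v',w')\,
 \big(\delta_v,\ \delta_{v'},\ \delta_{w'}-\delta_w\big)\in(\R^\V)^3 .
\]

\begin{lemma}\label{lem-range}
If $\xi\in\R^\V$ is orthogonal to the invariants, then $(0,0,\xi)$ is in
the range of $\mathcal L$.
\end{lemma}

\begin{proof}
Let $(\phi,\phi',\psi)$ be orthogonal to the range. It is enough to show
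that $\psi$ is an invariant. The swaps give
$(\phi+\psi)(v)=(\psi-\phi')(w)$ for all $v\ne w$, so that both sides
are the same constant. It follows that
$\psi(v)+\psi(w)=\psi(v')+\psi(w')$ on $\CC$.

Apply this to the two diagonals of a square. The squares with vertices
$v$, $v+he_i$, $v+he_j$, $v+he_i+he_j$ give
$\psi(v)=\sum_i\psi_i(v_i)$. Those with vertices $v\pm he_i$,
$v\pm he_j$ show that the second differences of all the $\psi_i$ equal
one constant.
\end{proof}

\subsection{Proof of Proposition \ref{prop-diagram}}
Take $\V$ and $g$ from Lemma \ref{lem-smooth}. We fix small positive
rationals $\theta$ and $\eta$, and then a large integer $M$. Let
$\tau=1/M$ and $t_r=(r-\frac12)\tau$. The collisions of round $r$ will
take place at time $t_r$, at the sites of the lattice $\tau h\Z^d/\Z^d$.

\emph{The numbers of targets.} Define commuting averaging operators and
averages of $g$ by
\[
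 A_v\phi(t,x)=\int_0^1\phi(t-s\tau,x-s\tau v)\,ds,\qquad
 N_v=\Big(\prod_{w\in\V\setminus\{v\}}A_w\Big)g_v .
\]
Then $N_v=g_v+O(\tau)$ and
\[
 N_v(t,x)-N_v(t-\tau,x-\tau v)=\tau A_vD_vN_v
 =\tau\Big(\prod_{w\in\V}A_w\Big)D_vg_v .
\]
The last product does not depend on $v$. By (\ref{eq-inv}), for each
round $r$ and each site $x$ the vector
\[
 \xi_{r,x}(v)=N_v(t_r,x)-N_v(t_{r-1},x-\tau v),\qquad v\in\V,
\]
is orthogonal to the invariants. It is also $O(\tau)$. The orthogonality
relations form a finite homogeneous linear system with rational
coefficients. After a perturbation smaller than $\tau$ we may therefore
assume that the numbers $N_v(t_r,x)$ are rational.

\emph{The numbers of collisions.} Let $q^0$ be equal to $1$ on the swaps
and to $\theta$ on the rest of $\CC$. It is unchanged when $(v,w)$ and
$(v',w')$ are exchanged. Hence $\mathcal Lq^0=(b,b,0)$ for a positive
vector $b$. Lemma \ref{lem-range} provides rational vectors
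$q_{r,x}=\eta q^0+O(\tau)$ such that
\begin{equation}\label{eq-q}
 \mathcal Lq_{r,x}=(\eta b,\eta b,\xi_{r,x}).
\end{equation}
They are positive when $M$ is large. We count particles in a unit so
small that all these rational numbers correspond to integers.

\emph{The assignment.} At time $t_0$, release from each site $x$, with
each velocity $v$, a quantity $N_v(t_0,x)$ of targets and $\eta b(v)$ of
couriers. Suppose that the same has been achieved at time $t_{r-1}$. At
time $t_r$ and site $x$, we open $q_{r,x}(v,w,v',w')$ slots of each
type. Each slot must receive a courier of velocity $v$ and a target of
velocity $w$.

The quantity of targets arriving with velocity $w$ is at least
$\frac12\min g$. Those which collided in round $r-1$, and the slots to
be filled, both amount to $O(\eta)$. So the slots can be filled with
targets which did not collide in round $r-1$.

By (\ref{eq-q}), there are as many couriers arriving with velocity $v$
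as slots asking for them. If $r=1$ we match them arbitrarily. If
$r\ge2$, mark each courier with the outgoing velocity $w'$ of its
previous partner, and each slot with the velocity $\bar w$ of its
target. Condition (D2) forbids the pairs such that
$(v-w')\cdot(v-\bar w)=0$. When $\theta$ and $\tau/\eta$ are small most
collisions are swaps, so that both marks are nearly uniformly
distributed on $\V\setminus\{v\}$. A hyperplane through $v$ contains
less than a third of this set. Thus each courier is compatible with more
than half of the slots, and each slot with more than half of the
couriers. By Hall's theorem there is a perfect matching.

After these collisions, (\ref{eq-q}) shows that $x$ releases
$N_v(t_r,x)$ targets and $\eta b(v)$ couriers with velocity $v$. The
construction can go on.

Restricted to $[0,1]$, this motion is a diagram, since (D3) holds for
large $M$. As $M\to\infty$, its measure $F$ converges to the
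normalization of $\sum_v(g_v+\eta b(v))\,dt\,dx\,\delta_v$. The
velocities are bounded, so that $H$ converges to the corresponding
energy. For small $\eta$ and large $M$ we get $F\in U$ and $H<E$. \qed

\section{Lifts of a diagram. Preliminary results}\label{sec-lifts}

\subsection{Lifts}
Let $D$ be a diagram with $m$ collisions. An \emph{$L$-lift} of $D$ has
particles $(i,l)$, where $i$ is a particle of $D$ and $1\le l\le L$. For
each collision $c$ of $D$, between a courier $i$ and a target $j$, one
chooses a permutation $\pi_c$ and lets $(i,l)$ collide with
$(j,\pi_c(l))$ in the same round. With the state copied from $D$, this
is a diagram with the same $F$ and $H$. There are $(L!)^m$ such lifts.

The graph of a lift is an $L$-sheeted covering of the graph of $D$.
Conversely each covering comes from a lift: one labels the $L$ paths
which lie above the path of each particle. Since free groups are
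residually finite, a finite graph has finite coverings of arbitrarily
large girth. Adding one idle target at rest to a lift with large $L$
hardly changes $F$ and $H$. So the diagram of Proposition
\ref{prop-diagram} can be chosen such that
\begin{equation}\label{eq-girth}
 \text{its graph has girth larger than $2^{M+1}$ and it has an idle target.}
\end{equation}
We fix such a diagram $D$. From now on, a lift may also contain any
number of extra copies of the idle target. The girth of a lift is at
least that of $D$. \emph{All the constants of this section depend on $D$
only, and not on the lift.}

\subsection{Solving the collision equations}
Consider a lift. For a collision $c$, let $c^-$ and $c^+$ be the
previous and the next collision of its courier, and let $c^*$ be the
previous collision of its target, when they exist. We describe each
$\omega_c$ in an analytic chart around its value in the diagram, and we
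split the coordinates of a state in two groups.
\begin{itemize}
\item The \emph{free} coordinates $y_i\in\R^{2d}$ of a particle $i$ are
its initial position and velocity if it is a target. For a courier they
are its initial velocity, the time of its first collision and the vector
$\omega$ of its last collision.
\item The \emph{dependent} coordinates $u_c\in\R^d$ of a collision $c$
are the initial position of its courier if $c$ is in the first round,
and $(t_c,\omega_{c^-})$ otherwise.
\end{itemize}
Let $(y^0,u^0)$ be the state of the diagram.

The \emph{parents} of $c$ are $c^-$ and $(c^*)^+$, when they exist. Both
belong to earlier rounds than $c$, because no target collides in two
consecutive rounds. Let $\K(c)$ be the smallest set which contains $c$
and the parents of each of its elements. It has fewer than $2^M$
elements. Since $c^*$ is a parent of $(c^*)^+$, the set $\K(c)$ is
connected in the graph, and with each collision it contains all the
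earlier collisions of its two particles. Let $J(c)$ be the set of the
particles which take part in $\K(c)$.

The gap $G_c$ depends only on the $y_i$ with $i\in J(c)$ and the
$u_{c'}$ with $c'\in\K(c)$. Indeed, the lines which enter a collision
$c'\in\K(c)$ are produced by $\omega_{c'^-}$ and $\omega_{c'^*}$, and
these belong to $u_{c'}$ and to $u_{(c'^*)^+}$.

To a flight $e$ we attach its \emph{line} $\ell_e(t)=p_e+tv_e$, extended
to all $t\in[0,1]$. We also attach a collision $c(e)$. It is the end of
$e$ if $e$ is an initial flight. If $e$ starts at a collision $c$, it is
$c^+$, or $c$ itself in the last round. Put $\K(e)=\K(c(e))$ and
$J(e)=J(c(e))$. For an idle target, $\K(e)$ is empty and $J(e)$ consists
of this target. In all cases $\ell_e$ depends only on the $y_i$ with
$i\in J(e)$ and the $u_c$ with $c\in\K(e)$. We have $|J(e)|\le2^{M+1}$,
and each particle belongs to $J(e)$ for a bounded number of flights $e$.

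\begin{lemma}\label{lem-solve}
There are $\sigma_0$ and $C_0$ such that, in any lift, for
$|y-y^0|_\infty\le\sigma_0$ and $\max_c|\beta_c|\le\sigma_0$, the system
$G_c(y,u)=\beta_c$ has a solution $u=\Psi(y,\beta)$ with the following
properties.
\begin{itemize}
\item[(a)] $\Psi(y^0,0)=u^0$, and $\partial_uG$ is invertible at the
solution.
\item[(b)] $\Psi_c$ is an analytic function of $(y_i)_{i\in J(c)}$ and
$(\beta_{c'})_{c'\in\K(c)}$. Up to relabelling it belongs to a finite
list. All the times, vectors $\omega_c$, velocities and lines are
$C_0$-Lipschitz functions of $(y,\beta)$ for the supremum norms.
\item[(c)] Any state close enough to $(y^0,u^0)$ whose gaps vanish on
$\K(c)$ satisfies $u_c=\Psi_c(y,0)$.
\end{itemize}
\end{lemma}

\begin{proof}
Ordered by rounds, the matrix $\partial_uG$ is block triangular. In the
first round, $\partial G_c/\partial u_c$ is the identity. In a later
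round, let $v,w,v',w'$ be the velocities at $c^-$ and let $\bar w$ be
the incoming velocity of the target of $c$. The line of this target does
not depend on $u_c$. Therefore
\[
 \frac{\partial G_c}{\partial t_c}=v'-\bar w,\qquad
 \frac{\partial G_c}{\partial\omega_{c^-}}
 =(t_c-t_{c^-})\frac{\partial v'}{\partial\omega}.
\]
The derivative of $v'$ in a direction $\zeta\perp\omega$ is
$-((v-w)\cdot\zeta)\omega-((v-w)\cdot\omega)\zeta$. By (D1) this is
injective in $\zeta$. As $v'$ stays on the sphere with diameter $[v,w]$,
the range is $(v'-w')^\perp$. By (D2), the block
$\partial G_c/\partial u_c$ is invertible.

We now apply the analytic implicit function theorem round after round.
There are $M$ rounds. Up to relabelling, only finitely many equations
occur in all the lifts together. The constants are therefore uniform.
\end{proof}

\subsection{Near misses}
We say that two lines \emph{come within $s$} if
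$\mathrm{dist}(\ell(t),\ell'(t))\le s$ for some $t\in[0,1]$.

\begin{lemma}\label{lem-miss}
There are $C$, $p\ge1$ and a function $\vartheta(\sigma)$ which tends to
$0$ with $\sigma$, such that the following holds in any lift. Let
$\sigma$ be small and $0<s\le\sigma^p$. Let $y$ be uniform in the cube
$|y-y^0|_\infty\le\sigma$, and let $u=\Psi(y,0)$. If $e$ and $e'$ are
distinct flights with no common collision, the probability that their
lines come within $s$ is at most
\[
 C(s/\sigma)^{d-1}\ \text{ if }J(e)\cap J(e')=\emptyset,\qquad
 \vartheta(\sigma)\ \text{ otherwise.}
\]
\end{lemma}

\begin{proof}
$\bullet$ \emph{The disjoint case.} Fix the variables outside $J(e)$.
This fixes $\ell_{e'}$. By Lemma \ref{lem-solve}(c), translating the
initial positions of all the targets of $J(e)$ by one vector translates
$\ell_e$ by this vector. Take as coordinates the position $x$ of one of
these targets, the positions of the others relative to it, and the
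remaining free coordinates in $J(e)$. When all but $x$ are fixed, the
event forces $x$ to lie within distance $s$ of a segment of bounded
length. In a cube of side $2\sigma$ this leaves a volume at most
$C\sigma s^{d-1}$. Fubini's theorem gives the bound.

$\bullet$ \emph{The other case.} The first collision of a common
particle belongs to both $\K(e)$ and $\K(e')$. Their union $\K$ is thus
connected, and by (\ref{eq-girth}) it spans a tree. The flights which
touch $\K$ are edges of this tree or hang from one of its vertices. The
flights $e$ and $e'$ are among them. Lift their lines to $\R^d$ so that
the four lines at each vertex meet. For $j\in\Z^d$ put
\[
 h_j=(p_e-p_{e'}+j)\wedge(v_e-v_{e'}).
\]
If the two lines come within $s$, then $|h_j|\le Cs$ for some $j$ in a
bounded set.

We claim that no $h_j$ vanishes identically as a function of $y$. Call
\emph{configuration} a family of lines, indexed by the flights which
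touch $\K$, such that at each vertex the four lines meet and form an
elastic collision. A configuration close to that of the diagram
determines initial data for the particles involved, and $(t_c,\omega_c)$
for $c\in\K$. Complete these with the values of the diagram. The gaps
vanish on $\K$. By Lemma \ref{lem-solve}(c), the lines of $e$ and $e'$
in the configuration are those given by some $y$ close to $y^0$. It is
therefore enough to find configurations, arbitrarily close to that of
the diagram, with $h_j\ne0$.

First, we may assume that the four velocities at each vertex are
distinct. This only fails for swaps. Running through the tree from a
root, we meet each vertex with just one of its lines already fixed, and
we can perturb the other three so that the collision is not a swap.

Next, let $g$ be an edge of the tree and use the Galilean frame in which
$\ell_g\equiv0$. The maps $(t,x)\mapsto(t+a,Sx)$, where $S$ is a linear
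similarity, preserve this line and preserve elastic collisions. Applying
one of them to all the lines on one side of $g$ gives another
configuration.

Since $e$ and $e'$ have no common collision, they are joined by a path
of edges $g_1,\dots,g_l$ with $l\ge1$. As $v_e\ne v_{g_1}$, a small move
about $g_1$ on the side of $e$ changes $v_e$. It does not change
$v_{g_l}$, so we may assume that $v_e\ne v_{g_l}$. In the frame of
$g_l$, we then have $\ell_e(t)+j=\bar p+t\bar v$ with $\bar v\ne0$.
Small moves about $g_l$ on the side of $e'$ give $\ell_{e'}(t)=(t-a)w$,
where $(a,w)$ ranges over an open subset of $\R\times\R^d$. Then
$h_j=(\bar p+aw)\wedge(\bar v-w)$. The coefficient of $a$ is
$w\wedge\bar v$, which is not identically zero. This proves the claim.

Up to relabelling, the $h_j$ form a finite list of nonzero analytic
functions. Let $p$ exceed by one their largest order of vanishing at
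$y^0$. If $h_j$ has order $r$, then $\sigma^{-r}h_j(y^0+\sigma z)$
converges uniformly on the unit cube to a nonzero polynomial map of $z$.
Its zero set is negligible. Hence the probability that
$|h_j|\le C\sigma^p$ tends to zero with $\sigma$.
\end{proof}

\section{Large deviations of the gas. Main results}\label{sec-main}

We need two more tools. The first one is the Lov\'asz local lemma, in
the following form (\cite[Lemma 5.1.1]{AS}, with weights $2P(B)$).

\begin{lemma}\label{lem-LLL}
Consider finitely many events $B$, each determined by a nonempty subset
of a family of independent variables. Suppose that for each $B$ the
probabilities of the events which share a variable with $B$, including
$B$ itself, add up to at most $1/4$. Then the probability that none of
the events occurs is at least $\prod_B(1-2P(B))$.
\end{lemma}

The second one is proved in Section \ref{sec-packing}. For
$\gamma=(a,w)\in\R^{2d}$, write $\ell^\gamma(t)=\ell(t)+a+tw$.

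\begin{lemma}\label{lem-packing}
Consider a finite family of lines in $\T$, and let $\delta>0$. There is
$c_0>0$ such that, for all small $\rho$, one can find at least
$c_0\rho^{1-d}\log(1/\rho)$ points $\gamma$ with $|\gamma|\le\delta$ and
with the following property. If $\gamma\ne\gamma'$ are two of them and
$\ell,\ell'$ are in the family, then $\ell^\gamma$ and
$(\ell')^{\gamma'}$ do not come within $\rho$.
\end{lemma}

The logarithm is what allows $\alpha$ to be large.

\subsection{Proof of Theorem \ref{thm-volume}}
We may assume that $U$ is open. Take a diagram $D$ with $F\in U$ and
$H<E$ which satisfies (\ref{eq-girth}). Let it have $K$ particles, $m$
collisions and $M$ rounds. Its image $D^\gamma$ under the Galilean map
$\gamma$ is a diagram, to which Section \ref{sec-lifts} applies with the
same constants.

\emph{Step 1: the parameters.} We fix a small $\delta$, then a large
$\kappa$, and lastly the constant of the theorem. Set
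\[
 \rho=e^{-\kappa(1+\alpha)},\quad
 Q=\lceil c_0\rho^{1-d}\log(1/\rho)\rceil,\quad
 L=\Big\lfloor\frac n{KQ}\Big\rfloor,\quad
 \sigma=\frac\rho{C_1},\quad s=(2C_0+1)\eps .
\]
Here $c_0$ is given by Lemma \ref{lem-packing} for the lines of $D$, and
$C_1=3C_0+3$. Suppose that $n\ge C$ and $\alpha\le(\log n)/C$ with $C$
large. Then $1/\rho$ is at most a small power of $n$, while
$\eps^{d-1}\le(\log n)/n$. Therefore
\[
 Q\le\rho^{-d},\qquad (KQ)^2\le n,\qquad s\le\sigma^p .
\]
In particular $L\ge KQ$ and $L\ge n/(2KQ)$.

Divide the $n$ labels, once and for all, into $Q$ groups of $KL$ labels
and a remainder of fewer than $KQ$ labels. Let $\gamma_1,\dots,\gamma_Q$
be given by Lemma \ref{lem-packing}. On the $j$-th group choose an
$L$-lift of $D^{\gamma_j}$. Add the remainder to the first group as idle
targets. There are $(L!)^{mQ}$ possible choices, and we fix one of them
until Step 5. The total number of collisions is $m'=mQL\le Mn$.

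For $|y-y^0|_\infty\le\sigma$ and $\max|\beta_c|\le\eps$, all the lines
stay at distance less than $\rho/3$ from those of the diagrams. Hence
two lines of different groups do not come within $\eps$.

\emph{Step 2: avoiding unwanted collisions.} Let $y$ be uniform in this
cube and let $\beta=0$. For each pair of distinct flights of one group
with no common collision, consider the event that their lines come
within $s$. It depends on at most $2^{M+2}$ of the independent variables
$y_i$. A group has at most $CL$ flights. By Lemma \ref{lem-miss}, the
probabilities of the events which depend on a given $y_i$ add up to at
most
\[
 CL(\eps/\sigma)^{d-1}+C\vartheta(\sigma)
 \le\frac{C\alpha}{Q\rho^{d-1}}+C\vartheta(\sigma)
 \le\frac C\kappa+C\vartheta(\sigma),
\]
where $C$ does not depend on $\kappa$. For large $\kappa$ this is less
than $2^{-M-4}$. By Lemma \ref{lem-LLL}, the set $Y$ of the $y$ for
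which none of these events occurs satisfies
\begin{equation}\label{eq-Y}
 |Y|\ge e^{-n}\sigma^{2dn}.
\end{equation}

\emph{Step 3: from points to spheres.} Let $\omega_c(y,\beta)$ denote
the unit vectors of the state $(y,\Psi(y,\beta))$. Since $C_0\eps<1/2$,
the map $\beta\mapsto(\eps\omega_c(y,\beta))_c$ is a contraction of the
set $\{\max|\beta_c|\le\eps\}$. Its fixed point depends smoothly on $y$.
It gives a state in which
\[
 \Theta_c:=G_c-\eps\omega_c=0\qquad\text{for all }c .
\]
Let $\Phi(y)$ be the initial data of this state.

For $y\in Y$, its formal motion is a trajectory of hard spheres. Indeed,
at time $t_c$ the two particles of $c$ are in contact with normal
$\omega_c$, and by (D1) they are approaching each other. Let us check
that there is no other contact. Take two particles of one group, and
their flights at a time $t$. If these flights have no common collision,
the distance exceeds $s-2C_0\eps=\eps$. If they have a common collision
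$c$ and $t\ne t_c$, they are both incoming or both outgoing. The
relative position is then $\eps\omega_c+(t-t_c)\bar v$, where $\bar v$
is the relative velocity and $(t-t_c)\,\bar v\cdot\omega_c>0$. Its norm
is larger than $\eps$. By (D3) it is less than $1/2$, so that it is also
the distance on the torus.

Each particle follows a particle of $D$, in position and in velocity, up
to an error $C(\delta+\sigma)$ and outside a set of times of length
$C\sigma$. Each particle of $D$ is followed by $QL$ spheres, apart from
a remainder of at most $\sqrt n$ spheres. For small $\delta$ and large
$\kappa$ and $n$, we obtain $F\in U$ and $H\le E$. As the velocities are
bounded and $m'\le Mn$, we also have $\Gamma\le C$.

\emph{Step 4: the Jacobian.} A state can be written either as
$(X,t,\omega)$ or as $(y,u)$. With $X$ fixed, the matrix
$\partial_{(t,\omega)}\Theta$ is block triangular in the order of the
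rounds. Since $G_c$ does not depend on $\omega_c$, the diagonal block of
$c$ consists of the column $v-w$ and of $-\eps$ times a basis of
$\omega_c^\perp$. By (D1),
\[
 |\det\partial_{(t,\omega)}\Theta|\ge(c_0\eps^{d-1})^{m'} .
\]
With $y$ fixed, the matrix
$\partial_u\Theta=(\Id-\eps\,\partial_\beta\omega)\,\partial_uG$ is
invertible. Each of its rows has a bounded number of nonzero entries,
and they are bounded. Hadamard's inequality gives
$|\det\partial_u\Theta|\le C^n$.

Thus $(X,\Theta)$ and $(y,\Theta)$ are two systems of local coordinates
on the space of states. The Jacobian of the change from the second to
the first is
\begin{equation}\label{eq-jac}
 |\det\Phi'(y)|
 =\frac{|\det\partial_{(t,\omega)}\Theta|}{|\det\partial_u\Theta|}
 \ge C^{-n}\eps^{(d-1)m'} .
\end{equation}

\emph{Step 5: counting.} The initial data determine the trajectory. They
therefore determine the successive partners of each courier, the
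collision times and the normals. It follows that $\Phi$ is injective on
$Y$, and that the sets $\Phi(Y)$ obtained from different choices of
lifts are disjoint. By (\ref{eq-Y}) and (\ref{eq-jac}), their union has
measure at least
\[
 C^{-n}\sigma^{2dn}\,(L!)^{mQ}\,\eps^{(d-1)m'}
 \ge C^{-n}\sigma^{2dn}\Big(\frac{L\eps^{d-1}}e\Big)^{m'}
 \ge C^{-n}\sigma^{2dn}\Big(\frac{\alpha\rho^d}{2eK}\Big)^{m'} .
\]
Since $m'\le Mn$, $\log(1/\rho)=\kappa(1+\alpha)$ and
$\alpha+|\log\alpha|\ge1$, this is the announced bound. \qed

\subsection{Proof of Theorem \ref{thm-main}}
By Lemma \ref{lem-compact}(a), $I$ is a good rate function.

$\bullet$ \emph{Lower bounds.} On the phase space, the density of $\P$
is at least $(2\pi)^{-dn/2}e^{-knH}$. Let $U$ be open, $f\in U$ and
$E>I(f)$. Under Assumptions \ref{ass}, Theorem \ref{thm-volume} applies
for large $n$, and the bound $\Gamma\le C$ implies $\Omega$. Hence
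\begin{equation}\label{eq-lower}
 \liminf\knlog(F\in U,\ H\le E,\ \Omega)\ge-E .
\end{equation}
This gives (a) and the lower bounds in (b), (c) and (d).

$\bullet$ \emph{The event $\Omega$.} Let $Z_j$ be the volume of the
non-overlapping configurations of $j$ spheres. We have
$Z_{j+1}\ge(1-Cj\eps^d)Z_j$, and $n\eps^d=\alpha\eps$ tends to zero. The
density $g$ of $x_1-x_2$ is therefore bounded by $Z_{n-2}/Z_n\le2$ for
large $n$. Since $\P$ is invariant, the mean of a sum over the
collisions is given by the flux of $\P$ through the boundary of the
phase space:
\[
 \E\,\Gamma=\frac1n\binom n2\eps^{d-1}\int_{|\omega|=1}g(\eps\omega)\,
 \E\big[((v_1-v_2)\cdot\omega)_-^2\big]\,d\omega\le\frac{C\alpha}k .
\]
By Markov's inequality, $\P(\Omega^c)\le C\alpha\sqrt\eps/k$, which
tends to zero.

$\bullet$ \emph{Upper bounds.} Since $\E\,e^{(k-1)nH}=k^{dn/2}$, we have
for all $E\ge0$
\begin{equation}\label{eq-energy}
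 \limsup\knlog(H\ge E)\le-E .
\end{equation}
Let $B$ be closed and $0\le E<\inf_BI$. Take $\eta$ from Lemma
\ref{lem-compact}(b). As soon as $\sqrt\eps\le\eta$, the event
$\{F\in B\}\cap\Omega$ is contained in $\{H>E\}$. This completes the
proof of (b).

If $n\eps$ is small enough, Lemma \ref{lem-serre} shows that $H\le E$
implies $\eps\Gamma\le\eta$. Then $\{F\in B\}\subset\{H>E\}$, which
gives (c).

Finally, let $f$ be conservative and $E<I(f)=\frac12\int|v|^2df$. The
set $U=\{f';\ \frac12\int|v|^2df'>E\}$ is an open neighbourhood of $f$,
and $\{F\in U\}=\{H>E\}$. With (\ref{eq-energy}) this gives (d). \qed

\section{Applications to optimal transport}\label{sec-OT}

\begin{proof}[Proof of Theorem \ref{thm-OT}]
Let $\bar v_i=\int_0^1v_i(t)\,dt$, so that $x_i(1)=x_i(0)+\bar v_i$. By
conservation of energy,
\begin{equation}\label{eq-split}
 H=\frac1{2n}\sum_i|\bar v_i|^2
  +\frac1{2n}\sum_i\int_0^1|v_i-\bar v_i|^2dt .
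\end{equation}
The first term is at least $\OT(\hm_0,\hm_1)$. Together with
(\ref{eq-energy}), this gives the upper bound in (a).

Any $f\in\mathcal D(\mu,\nu)$ is conservative, and
$I(f)=\OT(\mu,\nu)$. Let $E>I(f)$. On the event $\{H\le E\}$, the curve
$t\mapsto\hm_t$ is $\sqrt{2E}$-Lipschitz for the quadratic Wasserstein
distance. Thus $\hm_0$ and $\hm_1$ are close to the averages of $\hm_t$
over short initial and final time intervals. These averages are
continuous functions of $F$. Consequently, for each neighbourhood $O$ of
$(\mu,\nu)$ there is a neighbourhood $U$ of $f$ such that $F\in U$ and
$H\le E$ imply $(\hm_0,\hm_1)\in O$. The lower bound in (a) now follows
from (\ref{eq-lower}).

Let us prove (b). Consider any sequence of trajectories such that
$(\hm_0,\hm_1)\to(\mu,\nu)$ and $\limsup H\le\OT(\mu,\nu)$. Since $\OT$
is continuous, the second term of (\ref{eq-split}) tends to zero. Along
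a subsequence, the empirical measure of the $(x_i(0),\bar v_i)$
converges to the law of an optimal pair $(X,V)$, and $F$ converges to
the corresponding element of $\mathcal D(\mu,\nu)$. Hence there is
$\eta>0$ such that, for all small $O$, the conditions
$(\hm_0,\hm_1)\in O$ and $F\notin U$ force $H\ge\OT(\mu,\nu)+\eta$. By
(\ref{eq-energy}) and (a), this has a conditional probability which
tends to zero.
\end{proof}

\section{Packing families of lines}\label{sec-packing}

This section proves Lemma \ref{lem-packing}. We use a theorem of Ajtai,
Koml\'os and Szemer\'edi \cite{AKS}.

\begin{thm}\label{thm-AKS}
There is an absolute constant $c_0>0$ such that a triangle-free graph
with $S$ vertices and average degree at most $\Delta$, where
$\Delta\ge2$, has an independent set of size at least
$c_0S(\log\Delta)/\Delta$.
\end{thm}

\begin{proof}[Proof of Lemma \ref{lem-packing}]
Say that $\gamma$ and $\gamma'$ \emph{conflict} if $\ell^\gamma$ and
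$(\ell')^{\gamma'}$ come within $\rho$ for some $\ell,\ell'$ in the
family. This implies $\gamma-\gamma'\in\Sigma+B_\rho$, where $\Sigma$ is
a finite set which does not depend on $\rho$ and
\[
 B_\rho=\bigcup_{t\in\rho\Z\cap[0,1]}
 \{(a,w);\ |w|\le C,\ |a+tw|\le C\rho\}.
\]
The volume of $B_\rho$ is at most $C\rho^{d-1}$. So two independent
uniform points of the ball of radius $\delta$ conflict with probability
at most $C\rho^{d-1}$.

We show that three such points conflict pairwise with probability at
most $C\rho^{2(d-1)+1/2}$. It is enough to bound, for a fixed
$(a_0,w_0)$, the volume of the pairs $(a,w),(a',w')\in B_\rho$ such that
$(a-a'+a_0,\,w-w'+w_0)\in B_\rho$. Fix the times $t$ and $t'$ attached
to $(a,w)$ and $(a',w')$. Given $(w,w')$, the pair $(a,a')$ ranges over
a volume $C\rho^{2d}$. Since $|a\wedge w|\le C\rho$ on $B_\rho$, the
third condition gives
\[
 |(t'w'-tw+a_0)\wedge(w-w'+w_0)|\le C\rho .
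\]
The $(1,2)$ component of this product is $(t-t')(w_1w_2'-w_2w_1')$ plus
an affine function of $(w,w')$. It is affine in $w_1$, with slope
$(t-t')w_2'$ plus a constant. For $t\ne t'$, distinguish whether the
absolute value of this slope is smaller or larger than
$(\rho|t-t'|)^{1/2}$. In the first case $w_2'$ is confined to an
interval of length $C(\rho/|t-t'|)^{1/2}$, and in the second case so is
$w_1$. Summing over $t$ and $t'$, including $t=t'$, we find a volume at
most
\[
 C\rho^{2d}\,\rho^{-1}\Big(1+\sum_{1\le j\le1/\rho}j^{-1/2}\Big)
 \le C\rho^{2(d-1)+1/2}.
\]

Now draw $S=\lceil\rho^{1-d-1/8}\rceil$ independent uniform points and
join those which conflict. The mean number of edges is at most
$CS\rho^{-1/8}$, and the mean number of triangles is at most
$CS\rho^{1/4}$. Choose a realization in which both numbers are at most
three times these bounds, and delete one vertex from each triangle. For
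small $\rho$, there remains a triangle-free graph with at least $S/2$
vertices and average degree at most $C\rho^{-1/8}$. By Theorem
\ref{thm-AKS}, it has an independent set of size at least
$c_0\rho^{1-d}\log(1/\rho)$.
\end{proof}

\end{document}
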